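\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title[The $\varepsilon$-Nash theorem for risk-sensitive graphon games]
{A short proof of the $\varepsilon$-Nash theorem for risk-sensitive
linear-quadratic-Gaussian graphon mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper revisits the risk-sensitive linear-quadratic-Gaussian graphon
mean-field game of Chen and Huang and gives a short proof that its
decentralized strategies form an $\varepsilon$-Nash equilibrium. We keep their
assumptions, which include bounded independent initial states, a bound on the
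risk parameter, a monotonicity condition, and row-wise convergence of the
network to a graphon. After one Girsanov transformation, an arbitrary deviation
is compared with the decentralized strategy path by path, and a single
sub-Gaussian bound finishes the argument. The proof covers all progressively
measurable deviations and improves $\varepsilon=o(1)$ to
$\varepsilon=O(1/N+\varepsilon_N^2)$, where $N$ is the number of agents and
$\varepsilon_N$ is a deterministic discretization error. Unique solvability of
the equation system that defines the strategies is obtained, under the same
assumptions, from the Fredholm alternative.
\end{abstract}

\maketitle

\section{Introduction}

Mean-field game (MFG) theory \cite{HMC2006,HCM2007,LL2007} designs strategies
for a large population by solving a limit model in which each agent responds to
a deterministic aggregate. Graphon mean-field games (GMFGs)
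\cite{CH2021,GCH2023} let this aggregate depend on the agent's position in a
dense network. In either setting the design is justified by an
$\varepsilon$-Nash theorem, which says that no agent in the finite population
gains much by deviating. For risk-neutral linear-quadratic-Gaussian (LQG)
models, such a theorem follows from mean-square estimates.

Risk-sensitive LQG control, where a quadratic cost is exponentiated, goes back
to Jacobson \cite{J1973}. Risk-sensitive MFGs are treated in
\cite{TZB2014,MB2019}, and models with major and minor agents in
\cite{CLX2023,LFB2023}. Here mean-square estimates do not control the costs,
because the exponent is unbounded. For symmetric agents, Wang and Huang
\cite{WH} obtained an $O(1/N)$-Nash equilibrium from the Riccati equations of
the finite game. On a network this symmetry is lost.

The closest work to ours is that of Chen and Huang \cite{CH2026}, to whom the
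model, the assumptions and the strategies below are due. Their main result
\cite[Theorem 5.6]{CH2026} is the $\varepsilon$-Nash property with
$\varepsilon=o(1)$, and we know of no other proof of it. They couple the finite
system to limit processes, once with and once without a deviation, and turn the
coupling errors into exponential estimates by uniform integrability. They then
bound the costs from above and below by H\"older's inequality with
$N$-dependent exponents. This shifts the risk parameter in both directions. The
upper bound therefore needs integrability of the limit cost at a larger risk
parameter, and the lower bound needs a further control problem and the
convergence of its Riccati equation.

In this paper the two finite-population costs are compared directly with each
other. Let $v$ be the difference between an agent's control and its prescribed
feedback, and let $\delta$ be the size of the mean-field error. Completing the
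square in the $N$-player cost produces a stochastic exponential, which we use
as a density. Apart from an initial term, what remains in the exponent is a
positive quadratic form in $v$ and a remainder of order $\delta$. The new
measure depends on the deviation, but the law of the new driving noise does
not. So we may freeze that noise and minimize over $v$ path by path, which
leaves a possible gain of order $\delta^2$.

Several ingredients are known. Solving a single-agent exponential-quadratic
problem by a completed square and a Radon--Nikodym derivative is the method of
Duncan and Pasik-Duncan \cite{DP2012,D2013}. The same density appears in
\cite[Lemma 3]{LFB2023}, where it serves to find best responses. Nash bounds
that are quadratic in the mean-field error are known for risk-neutral games,
for example from \cite{HY2021} and, with heterogeneous types, from
\cite{L2026}; both use Riccati equations of the finite game. The inequalities
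of Hoeffding and Doob control the noise here as they do in \cite{CH2026}. What
we add is the pathwise comparison under the measure attached to the deviation.

The contributions are the following.
\begin{itemize}
\item Under the assumptions (H1)--(H7) of \cite{CH2026}, we prove the
$\varepsilon$-Nash theorem from one identity, Gronwall's inequality and one
moment bound. No limit state process is introduced, and the risk parameter is
never changed.
\item Under the same assumptions, the proof gives
$\varepsilon=O(1/N+\varepsilon_N^2)$, with $\varepsilon_N$ the discretization
error of \cite{CH2026}. Deviations need not be Lipschitz feedback laws.
\item Under (H1)--(H6), the Fredholm alternative replaces the method of
continuity in solving the GMFG equation system.
\end{itemize}

Section \ref{sec:problem} states the model. Section \ref{sec:design} gives the
feedback law and the cost identity, and Section \ref{sec:consistency} solves
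the GMFG equation system. The $\varepsilon$-Nash theorem is proved in Section
\ref{sec:Nash}, and Section \ref{sec:conclusion} contains closing comments. No
result of \cite{CH2026} is used in the proofs.

\section{Problem formulation and standard tools}\label{sec:problem}

The Euclidean norm and the induced matrix norm are written $|\cdot|$, and
$\|x\|_Q^2=\langle Qx,x\rangle$. For a function $v$ on $[0,T]$ we put
$|v|_{L^2}^2=\int_0^T|v|^2\dd t$. The time variable is often omitted.

The space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$, with
$\mathbb F=\{\mathcal F_t\}_{0\le t\le T}$, satisfies the usual conditions. It
carries a standard $\mathbb F$-Brownian motion $w=(w_1,\dots,w_N)$, with each
$w_j$ of dimension $d$, and $\mathcal F_0$-measurable initial states
$\xi_1,\dots,\xi_N$. For instance, $\mathbb F$ may be the augmented filtration
generated by $w$ and by initial states independent of $w$.

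\subsection{The finite game and its graphon}
The network has weights $g^N_{jk}\in[0,1]$, $1\le j,k\le N$. Agent $j$ has state
$x_j\in\R^n$ and control $u_j\in\R^m$, with
\begin{equation}\label{state}
 \dd x_j=(Ax_j+Bu_j+Dx_j^{(N)})\dd t+\sigma\dd w_j,\quad x_j(0)=\xi_j,\quad
 x_j^{(N)}=\frac1N\sum_{k=1}^Ng^N_{jk}x_k .
\end{equation}
Given $\gamma>0$, its cost is
$\mathcal J_j(u_j,u_{-j})=\E\exp\{\gamma\Lambda(x_j,x_j^{(N)},u_j)\}$, possibly
infinite, where $u_{-j}$ lists the strategies of the other agents and
\[
 \Lambda(x,y,u)=\int_0^T\big(\|x-\Gamma y\|_Q^2+\|u\|_R^2\big)\dd t
 +\|x(T)-\Gamma_fy(T)\|_{Q_f}^2 .
\]

Let $I_1=[0,1/N]$ and $I_j=((j-1)/N,j/N]$ for $2\le j\le N$, and let $\alpha_j$
be the midpoint of $I_j$. The limit network is a graphon, that is, a symmetric
measurable function $g:[0,1]^2\to[0,1]$. It acts on
$\mathbb H=L^2([0,1];\R^n)$, whose norm is written $\|\cdot\|_2$, by
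\[
 (G\varphi)(\alpha)=\int_0^1g(\alpha,\beta)\varphi(\beta)\dd\beta .
\]
The operator $G$ is Hilbert--Schmidt, hence compact, and it commutes with
multiplication by $n\times n$ matrices. The assumptions are numbered as in
\cite{CH2026}.

\smallskip
\textbf{(H1)} The $\xi_j$ are independent and lie in a fixed compact set
$S_0^x\subset\R^n$. For some $m^x\in C([0,1];\R^n)$,
\[
 \varepsilon_{3,N}:=\max_j\sup_{\beta\in I_j}|\E\xi_j-m^x(\beta)|\to0
 \quad\text{as }N\to\infty.
\]

\textbf{(H2)} $A,B,D,\sigma$ are bounded measurable matrix functions of $t$.

\textbf{(H3)} $Q,R$ are bounded measurable symmetric matrix functions of $t$,
with $Q\ge0$ and $R\ge\lambda I$ for a constant $\lambda>0$. The matrices
$\Gamma,\Gamma_f,Q_f$ are constant, and $Q_f$ is symmetric with $Q_f\ge0$.

\textbf{(H4)} With $K:=BR^{-1}B^\top$, one has
$K-2\gamma\sigma\sigma^\top\ge0$ on $[0,T]$.

\textbf{(H5)} $G\varphi$ is continuous on $[0,1]$ whenever $\varphi$ is bounded
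and measurable.
\smallskip

Let $\mathcal U$ be the set of progressively measurable $\R^m$-valued processes
$u$ with $|u|_{L^2}<\infty$ a.s. Below, one agent uses a control in
$\mathcal U$ and the others use affine feedback laws, so \eqref{state} is a
linear system with a unique solution. The deviations allowed in \cite{CH2026}
are feedback laws continuous in $t$ and Lipschitz in $(x_1,\dots,x_N)$. Each of
these generates a process in $\mathcal U$ with the same states and the same
cost.

\subsection{Standard tools}
Besides It\^o's formula, the Arzel\`a--Ascoli theorem and the inequalities of
Gronwall, Jensen and Doob, we use three classical facts.

\smallskip
\textbf{(F1)} (Hoeffding's lemma \cite{H1963}.) A real random variable $Z$ with
$\E Z=0$ and $|Z|\le b$ satisfies $\E e^Z\le e^{b^2/2}$.

\textbf{(F2)} (Girsanov's theorem \cite[Theorem 3.5.1 and Corollary
3.5.14]{KS1991}.) Let $\theta$ be a progressively measurable $\R^d$-valued
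process with $|\theta(t)|\le\Theta$ on $[0,T]$, where
$\E e^{c\Theta^2}<\infty$ for some $c>0$. Novikov's condition then holds on
every interval of length at most $2c$. Consequently, for each $i$,
\begin{equation}\label{density}
 L=\exp\Big(\int_0^T\theta^\top\dd w_i-\frac12\int_0^T|\theta|^2\dd t\Big)
\end{equation}
is the density of a probability measure $\widetilde{\mathbb P}$ that agrees
with $\mathbb P$ on $\mathcal F_0$. Replacing $w_i$ by
$w_i-\int_0^\cdot\theta\,\dd t$ in $w$ gives a standard $\mathbb F$-Brownian
motion $\widetilde w$ under $\widetilde{\mathbb P}$.

\textbf{(F3)} (Fredholm alternative.) If $\mathcal K$ is a compact linear
operator on a Banach space and $I-\mathcal K$ is injective, then $I-\mathcal K$
is bijective.

\section{The feedback law and a cost identity}\label{sec:design}

By (H2)--(H4), the equation
\begin{equation}\label{Riccati}
 \dot\Pi+\Pi A+A^\top\Pi-\Pi(K-2\gamma\sigma\sigma^\top)\Pi+Q=0,\qquad
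 \Pi(T)=Q_f,
\end{equation}
is the Riccati equation of an ordinary linear-quadratic regulator with input
matrix $(K-2\gamma\sigma\sigma^\top)^{1/2}$ and nonnegative state weights. It
thus has a unique symmetric solution on $[0,T]$; see
\cite[Section 4.1]{AFIJ2003}. Put $A_c=A-K\Pi$. For $z\in C([0,T];\R^n)$, let
$S=\mathcal Sz$ solve
\begin{equation}\label{backward}
 \dot S=-(A_c^\top+2\gamma\Pi\sigma\sigma^\top)S+(Q\Gamma-\Pi D)z,\qquad
 S(T)=-Q_f\Gamma_fz(T).
\end{equation}
Then $\mathcal S$ is a bounded linear operator on $C([0,T];\R^n)$, and the same
equation defines it on $C([0,T];\mathbb H)$. Set
$V(t,x)=\langle\Pi x,x\rangle+2\langle S,x\rangle+r$, where
\begin{align*}
 r(t)=\|\Gamma_fz(T)\|_{Q_f}^2+\int_t^T\big[&2\langle S,Dz\rangle
 +\|\Gamma z\|_Q^2+\operatorname{Tr}(\sigma\sigma^\top\Pi)\\
 &-\langle(K-2\gamma\sigma\sigma^\top)S,S\rangle\big]\dd s .
\end{align*}

An agent that anticipates the mean field $z$ is assigned the feedback law
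$-R^{-1}B^\top(\Pi x+S)$. The next lemma expresses its cost when the control
departs from this law by $v$ and the actual mean field departs from $z$ by $e$.
For $e=0$ it is the computation of \cite{DP2012,D2013}.

\begin{lemma}\label{lem:identity}
Assume (H2)--(H4). Let $u\in\mathcal U$, let $e$ be a continuous adapted
process, and suppose $\dd x=(Ax+Bu+D(z+e))\dd t+\sigma\dd w_i$. Put
\[
 p=\Pi x+S,\qquad v=u+R^{-1}B^\top p,\qquad \theta=2\gamma\sigma^\top p,
\]
and define $L$ by \eqref{density}. Then, almost surely,
\begin{equation}\label{identity}
 e^{\gamma\Lambda(x,z+e,u)}
 =L\exp\Big\{\gamma\Big[V(0,x(0))+\int_0^T\|v\|_R^2\dd t+\Delta(x,e)\Big]\Big\},
\end{equation}
where
\begin{align*}
 \Delta(x,e)={}&\int_0^T\big[2\langle\Pi x+S,De\rangle
 -2\langle Q(x-\Gamma z),\Gamma e\rangle+\|\Gamma e\|_Q^2\big]\dd t\\
 &-2\langle Q_f(x(T)-\Gamma_fz(T)),\Gamma_fe(T)\rangle+\|\Gamma_fe(T)\|_{Q_f}^2 .
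\end{align*}
\end{lemma}

\begin{proof}
The equations for $\Pi$, $S$ and $r$ are the terms of degree two, one and zero
in $x$ of
\[
 \partial_tV+2\langle p,Ax+Dz\rangle+\operatorname{Tr}(\sigma\sigma^\top\Pi)
 +\|x-\Gamma z\|_Q^2=\langle Kp,p\rangle-2\gamma|\sigma^\top p|^2 .
\]
Also $2\langle p,Bu\rangle+\|u\|_R^2=\|v\|_R^2-\langle Kp,p\rangle$. It\^o's
formula therefore gives
\begin{multline*}
 \dd V(t,x)+\big(\|x-\Gamma z\|_Q^2+\|u\|_R^2\big)\dd t\\
 =\big(\|v\|_R^2+2\langle p,De\rangle\big)\dd t
 +\gamma^{-1}\big(\theta^\top\dd w_i-\tfrac12|\theta|^2\dd t\big).
\end{multline*}
Since $V(T,x)=\|x-\Gamma_fz(T)\|_{Q_f}^2$, integration yields
\[
 \Lambda(x,z,u)=V(0,x(0))+\int_0^T\big(\|v\|_R^2+2\langle p,De\rangle\big)\dd t
 +\gamma^{-1}\log L .
\]
The other terms of $\Delta(x,e)$ add up to $\Lambda(x,z+e,u)-\Lambda(x,z,u)$.
\end{proof}

\section{The GMFG equation system}\label{sec:consistency}

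The mean field $z(\alpha,t)$ anticipated at vertex $\alpha$ should be the one
that the feedback laws produce. This requirement is the GMFG equation system
\cite[(4.2)]{CH2026}:
\begin{equation}\label{GMFG}
 \dot z=A_cz+G(Dz-KS),\qquad z(0)=Gm^x,\qquad S=\mathcal Sz .
\end{equation}
The only purpose of this section is to show that \eqref{GMFG} has a continuous
solution, so that the strategies are defined. We use the
dominance-monotonicity condition of \cite{CH2026}.

\smallskip
\textbf{(H6)} There are constants $\mu,\nu\ge0$, exactly one of them positive,
a matrix $M$ and bounded measurable matrix functions $F,H$ such that, for all
$t\in[0,T]$ and $z,S\in\mathbb H$,
\begin{equation}\label{dominance}
\begin{gathered}
 \mu\|KGS\|_2\le\|HS\|_2,\\
 \nu\|(Q\Gamma-\Pi D)z\|_2\le\|Fz\|_2,\qquad
 \nu\|Q_f\Gamma_fz\|_2\le\|Mz\|_2,
\end{gathered}
\end{equation}
and, with inner products taken in $\mathbb H$,
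\begin{equation}\label{monotone}
\begin{gathered}
\begin{aligned}
 \langle G(Dz-KS),S\rangle
 +\langle(Q\Gamma-\Pi D)z&-2\gamma\Pi\sigma\sigma^\top S,z\rangle\\
 &\le-\nu\|Fz\|_2^2-\mu\|HS\|_2^2,
\end{aligned}\\
 -\langle Q_f\Gamma_fz,z\rangle\ge\nu\|Mz\|_2^2 .
\end{gathered}
\end{equation}

The first assertion below is \cite[Theorem 4.6]{CH2026}. Its uniqueness part is
the usual monotonicity computation \cite{HP1995,PW1999}, and existence then
follows from compactness.

\begin{theorem}\label{thm:existence}
Under (H1)--(H6), system \eqref{GMFG} has a unique solution $(z,S)$ in
$C([0,T];\mathbb H)^2$. This solution has a unique version that is continuous
on $[0,1]\times[0,T]$, and that version satisfies \eqref{GMFG} at every
$\alpha$.
\end{theorem}

\begin{proof}
Let $\Psi(t,s)$ be the transition matrix of $A_c$. System \eqref{GMFG} is
equivalent to $S=\mathcal Sz$ and
\begin{equation}\label{fixed}
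 z=G\big[\Psi(\cdot,0)m^x+\mathcal Tz\big],\qquad
 (\mathcal Tz)(t)=\int_0^t\Psi(t,s)(Dz-K\mathcal Sz)(s)\dd s .
\end{equation}
The operator $\mathcal T$ maps bounded subsets of $C([0,T];\mathbb H)$ to
bounded equi-Lipschitz sets, and $G$ is compact on $\mathbb H$. Hence
$G\mathcal T$ is compact by the Arzel\`a--Ascoli theorem. By (F3), it suffices
to show that $m^x=0$ forces $z=0$.

Let $m^x=0$, so that $z(0)=0$. The left side of the first inequality in
\eqref{monotone} is $\frac{\dd}{\dd t}\langle z,S\rangle$, whence
\[
 \nu\|Mz(T)\|_2^2\le\langle z(T),S(T)\rangle
 \le-\int_0^T\big(\nu\|Fz\|_2^2+\mu\|HS\|_2^2\big)\dd t .
\]
If $\mu>0$, then $HS=0$ a.e., and $KGS=0$ a.e.\ by \eqref{dominance}. If
$\nu>0$, then $Fz=0$ a.e.\ and $Mz(T)=0$, so $S=0$ by \eqref{dominance} and
\eqref{backward}. In both cases $\dot z=(A_c+DG)z$, and thus $z=0$.

Finally, $\sup_\alpha|(G\varphi)(\alpha)|\le\|\varphi\|_2$, and bounded
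functions are dense in $\mathbb H$. By (H5), $G$ therefore maps $\mathbb H$
boundedly into $C([0,1];\R^n)$. So the right side of \eqref{fixed} is a jointly
continuous version of $z$. With $S(\alpha,\cdot)=\mathcal Sz(\alpha,\cdot)$,
which is jointly continuous as well, it satisfies \eqref{GMFG} at every
$\alpha$. Two continuous versions coincide.
\end{proof}

\section{$\varepsilon$-Nash equilibrium}\label{sec:Nash}

Let $(z,S)$ be the continuous solution from Theorem \ref{thm:existence}, and
write $z_j=z(\alpha_j,\cdot)$ and $S_j=S(\alpha_j,\cdot)$. The decentralized
strategies are
\begin{equation}\label{strategy}
 \hat u_j=-R^{-1}B^\top(\Pi x_j+S_j),\qquad 1\le j\le N .
\end{equation}

\begin{definition}
The profile $\hat u$ is an $\varepsilon$-Nash equilibrium if
$\mathcal J_i(\hat u_i,\hat u_{-i})\le\mathcal J_i(u_i,\hat u_{-i})+\varepsilon$
for all $1\le i\le N$ and all $u_i\in\mathcal U$.
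\end{definition}

The last assumption links the finite networks to the graphon.

\smallskip
\textbf{(H7)} As $N\to\infty$,
\[
 \varepsilon_{1,N}:=\max_j\sum_{k=1}^N
 \Big|\frac{g^N_{jk}}N-\int_{I_k}g(\alpha_j,\beta)\dd\beta\Big|\to0 .
\]

Following \cite{CH2026}, put
$\varepsilon_{2,N}=\max_k\sup_{\beta\in I_k,\,t\le T}|z_k(t)-z(\beta,t)|$ and
$\varepsilon_N=\varepsilon_{1,N}+\varepsilon_{2,N}+\varepsilon_{3,N}$. By (H1),
(H7) and the uniform continuity of $z$,
\[
 \delta:=\big(1/N+\varepsilon_N^2\big)^{1/2}\to0 .
\]
We take $N$ so large that $\delta\le1$. Fix an agent $i$ using a control
$u_i\in\mathcal U$, while every other agent follows \eqref{strategy}. Positive
constants $c,C$ may change from line to line, but they never depend on $N$, $i$
or $u_i$. We take $V,\Delta,p,v,\theta$ from Section \ref{sec:design} with
$(z,x,u)=(z_i,x_i,u_i)$.

Collect the state of agent $i$ and the rescaled mean-field errors in one vector
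$X=(X_0,X_1,\dots,X_N)$, where
\[
 X_0=x_i,\qquad X_j=\delta^{-1}\big(x_j^{(N)}-z_j\big),\quad 1\le j\le N .
\]
On $\mathbb X=(\R^n)^{N+1}$ and on $C([0,T];\mathbb X)$ we use the norms
\[
 \|X\|=\frac13\Big(|X_0|+|X_i|+\frac1N\sum_{j=1}^N|X_j|\Big),\qquad
 \|X\|_T=\sup_{t\le T}\|X(t)\| .
\]
Thus $\|X\|$ is a convex combination of the numbers $|X_j|$. The state $x_k$
enters $X_j$ with the coefficient $a_{jk}$, where $a_{0k}=\mathbf 1_{\{k=i\}}$
and $a_{jk}=g^N_{jk}/(N\delta)$ for $j\ge1$. Since $N\delta^2\ge1$,
\begin{equation}\label{rows}
 \sum_{k=1}^Na_{jk}^2\le1,\qquad 0\le j\le N .
\end{equation}
In particular, the map $\mathbf b:\R^n\to\mathbb X$ given by
$\mathbf by=(a_{ji}y)_{0\le j\le N}$ has norm at most one. The noise that drives
$X$ is the process $Y=(Y_0,\dots,Y_N)$ defined by
\begin{equation}\label{noise}
 Y_j(t)=X_j(0)+\sum_{k=1}^Na_{jk}\int_0^t\sigma\dd w_k .
\end{equation}
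It does not depend on $u_i$. The next two lemmas show that the drift and the
noise of $X$ are of order one, uniformly in $N$.

\begin{lemma}\label{lem:drift}
Under (H1)--(H7), we have $\max_j|\E X_j(0)|\le C$ and
\begin{equation}\label{X}
 X(t)=Y(t)+\int_0^t\big[f(s,X)+\mathbf bBv\big]\dd s,
\end{equation}
where $f:[0,T]\times\mathbb X\to\mathbb X$ is deterministic, does not depend on
$u_i$, and satisfies
\begin{equation}\label{Lipschitz}
 \|f(t,0)\|\le C,\qquad \|f(t,X)-f(t,X')\|\le C\|X-X'\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $h=Dz-KS$ and $h_k=h(\alpha_k,\cdot)$. The state equations read
\[
 \dd x_k=\big(A_cx_k+h_k+\delta DX_k+\mathbf 1_{\{k=i\}}Bv\big)\dd t
 +\sigma\dd w_k .
\]
Sum them with the weights $g^N_{jk}/N$ and subtract
$\dot z_j=A_cz_j+(Gh)(\alpha_j)$. This gives \eqref{X} with
\[
 f_0=A_cX_0+\delta DX_i+h_i,\qquad
 f_j=A_cX_j+\frac DN\sum_{k=1}^Ng^N_{jk}X_k+\frac{\rho_j}\delta\quad(j\ge1),
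\]
where $\rho_j=\frac1N\sum_kg^N_{jk}h_k-(Gh)(\alpha_j)$. Replacing $g^N_{jk}/N$
by $\int_{I_k}g(\alpha_j,\beta)\dd\beta$ shows that
\[
 |\rho_j(t)|\le\varepsilon_{1,N}\max_k|h_k(t)|
 +\max_k\sup_{\beta\in I_k}|h_k(t)-h(\beta,t)|\le C\varepsilon_N\le C\delta,
\]
because $h(\beta,\cdot)=(D-K\mathcal S)z(\beta,\cdot)$ and $\mathcal S$ is
bounded. The same estimate with $\E\xi_k$ and $m^x$ in place of $h_k$ and $h$
gives $|\E X_j(0)|\le C$ for $j\ge1$, and $X_0(0)=\xi_i$ is bounded. Finally,
$(A_cX_j)_j$ has norm at most $|A_c|\,\|X\|$, and each block of the remaining
linear part of $f$ has length at most $3|D|\,\|X\|$. This proves
\eqref{Lipschitz}.
\end{proof}

\begin{lemma}\label{lem:noise}
Under (H1)--(H7), there are $c,C>0$ with $\E\exp(c\|Y\|_T^2)\le C$.
\end{lemma}

\begin{proof}
We have $Z_j:=Y_j(T)-\E X_j(0)=\sum_ka_{jk}\big(\xi_k-\E\xi_k
+\int_0^T\sigma\dd w_k\big)$. Let
$\kappa=1+(\operatorname{diam}S_0^x)^2+\int_0^T|\sigma|^2\dd t$. By
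independence, (F1) and \eqref{rows},
\[
 \E e^{\langle\ell,Z_j\rangle}\le e^{\kappa|\ell|^2/2},\qquad\ell\in\R^n .
\]
We apply the standard device of averaging over a Gaussian $\ell$. If $\eta$ is
an independent standard normal vector in $\R^n$, then
\[
 \E e^{|Z_j|^2/(4\kappa)}=\E e^{\langle\eta,Z_j\rangle/\sqrt{2\kappa}}
 \le\E e^{|\eta|^2/4}=2^{n/2}.
\]
With $c=1/(8\kappa)$ and $|\E X_j(0)|\le C$, this gives
$\E e^{c|Y_j(T)|^2}\le C$ for every $j$. By Jensen's inequality,
$\E e^{c\|Y(T)\|^2}\le C$. Since $Y$ is a martingale, $e^{c\|Y(t)\|^2/2}$ is a
submartingale, and Doob's $L^2$ inequality completes the proof.
\end{proof}

We can now prove the main result, which contains \cite[Theorem 5.6]{CH2026}.

\begin{theorem}\label{thm:Nash}
Under (H1)--(H7), there are constants $C$ and $\hat N$ such that, for all
$N\ge\hat N$, $1\le i\le N$ and $u_i\in\mathcal U$, one has
$\mathcal J_i(\hat u_i,\hat u_{-i})\le C$ and
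\[
 \mathcal J_i(\hat u_i,\hat u_{-i})\le\mathcal J_i(u_i,\hat u_{-i})
 +C\Big(\frac1N+\varepsilon_N^2\Big).
\]
In particular, \eqref{strategy} is an $\varepsilon$-Nash equilibrium with
$\varepsilon\to0$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Deviations of infinite cost can be ignored. We treat two cases together: $u_i$
has finite cost, or $u_i=\hat u_i$, in which case $v=0$.

\smallskip
\textbf{Step 1} (change of measure)\textbf{.}
Apply Gronwall's inequality to \eqref{X}, first as it stands and then after
substituting $Bv=Bu_i+K(\Pi X_0+S_i)$. This gives
\[
 \|X\|_T\le C\big(1+\|Y\|_T+\min\{|v|_{L^2},|u_i|_{L^2}\}\big).
\]
Either $v=0$, or
$\E\exp(\gamma\lambda|u_i|_{L^2}^2)\le\mathcal J_i(u_i,\hat u_{-i})<\infty$. By
Lemma \ref{lem:noise} and the Cauchy--Schwarz inequality,
$\E\exp(c\|X\|_T^2)<\infty$ for some $c>0$. As $|\theta|\le C(1+\|X\|_T)$, (F2)
applies. Lemma \ref{lem:identity} with $e=\delta X_i$ then yields
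\begin{equation}\label{tilted}
 \mathcal J_i(u_i,\hat u_{-i})=\widetilde\E\exp\Big\{\gamma\Big[V(0,\xi_i)
 +\int_0^T\|v\|_R^2\dd t+q(X)\Big]\Big\},
\end{equation}
where $q(X)=\Delta(X_0,\delta X_i)$.

Let $\widetilde Y=Y-\mathbf b\int_0^\cdot\sigma\theta\,\dd s$, which is
\eqref{noise} with $\widetilde w$ in place of $w$. Under
$\widetilde{\mathbb P}$ the initial states keep their joint law, and
$\widetilde w$ is a Brownian motion independent of them. Hence, whatever $u_i$
is,
\begin{equation}\label{law}
 \text{the law of $\widetilde Y$ under $\widetilde{\mathbb P}$ is the law of
 $Y$ under $\mathbb P$.}
\end{equation}
Equation \eqref{X} holds with $(Y,f)$ replaced by $(\widetilde Y,\tilde f)$,
where
\[
 \tilde f(t,X)=f(t,X)+2\gamma\mathbf b\sigma\sigma^\top(\Pi X_0+S_i).
\]
This drift also satisfies \eqref{Lipschitz} and does not depend on $u_i$.

\smallskip
\textbf{Step 2} (pathwise comparison)\textbf{.}
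For $y\in C([0,T];\mathbb X)$, put $\zeta(y)=1+\|y\|_T$ and let $\Phi(y)$ be the
solution $\phi$ of $\phi(t)=y(t)+\int_0^t\tilde f(s,\phi)\dd s$. By Gronwall's
inequality, $\Phi$ is $C$-Lipschitz and $\|\Phi(0)\|_T\le C$. We have
$X=\Phi(\widetilde Y+\mathbf b\int_0^\cdot Bv\,\dd s)$, so
$X^\circ:=\Phi(\widetilde Y)$ satisfies
\[
 \|X^\circ\|_T\le C\zeta(\widetilde Y),\qquad
 \|X-X^\circ\|_T\le C|v|_{L^2}.
\]
Every term of $q(X)$ is linear or quadratic in $(X_0,X_i)$, has bounded
coefficients, and carries a factor $\delta$ or $\delta^2$. Thus $q(0)=0$ and
\begin{equation}\label{q}
 |q(\phi)-q(\phi')|\le C\delta\,(1+\|\phi\|_T+\|\phi'\|_T)\,\|\phi-\phi'\|_T .
\end{equation}
It follows that
\begin{equation}\label{key}
\begin{aligned}
 \int_0^T\|v\|_R^2\dd t+q(X)-q(X^\circ)
 &\ge(\lambda-C\delta)|v|_{L^2}^2-C\delta\zeta(\widetilde Y)|v|_{L^2}\\
 &\ge-C\delta^2\zeta(\widetilde Y)^2 .
\end{aligned}
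\end{equation}
For the last inequality, take $N$ so large that $\lambda-C\delta\ge\lambda/2$
and minimize over the real number $|v|_{L^2}$.

\smallskip
\textbf{Step 3} (integration)\textbf{.}
Define $U(y)=\gamma[V(0,y_0(0))+q(\Phi(y))]$. This is a deterministic continuous
functional that does not depend on $u_i$. Note that $\widetilde Y_0(0)=\xi_i$,
and that $X=X^\circ$ when $v=0$. So \eqref{tilted}, \eqref{key} and \eqref{law}
give
\[
 \mathcal J_i(\hat u_i,\hat u_{-i})=\E e^{U(Y)},\qquad
 \mathcal J_i(u_i,\hat u_{-i})\ge\E e^{U(Y)-C\delta^2\zeta(Y)^2}.
\]
Since $z$ and $\xi_i$ are bounded, $V(0,\xi_i)\le C$. Hence
$U(Y)\le C+C\delta\zeta(Y)^2$ by \eqref{q}, and Lemma \ref{lem:noise} gives
$\E[\zeta(Y)^2e^{U(Y)}]\le C$ for all large $N$. As $\zeta\ge1$, this bounds
$\mathcal J_i(\hat u_i,\hat u_{-i})$. Using $1-e^{-s}\le s$, we conclude that
\[
 \mathcal J_i(\hat u_i,\hat u_{-i})-\mathcal J_i(u_i,\hat u_{-i})
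 \le C\delta^2\,\E\big[\zeta(Y)^2e^{U(Y)}\big]\le C\delta^2 .\qedhere
\]
\end{proof}

\begin{remark}
i) Assumptions (H5) and (H6) enter only through Theorem \ref{thm:existence}.
Under (H1)--(H4) and (H7), Theorem \ref{thm:Nash} holds for the strategies built
from any jointly continuous $(z,S)$ that satisfies \eqref{GMFG} at every
$\alpha$.

ii) Suppose in addition that $g$ and $m^x$ are Lipschitz,
$g^N_{jk}=g(\alpha_j,\alpha_k)$ and $\E\xi_j=m^x(\alpha_j)$. By \eqref{fixed},
$z$ is then Lipschitz in $\alpha$, uniformly in $t$. So $\varepsilon_N=O(1/N)$,
and $\hat u$ is an $O(1/N)$-Nash equilibrium. This is the order obtained in
\cite{WH} for symmetric agents.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of \cite{CH2026}, the $\varepsilon$-Nash theorem for
risk-sensitive LQG GMFGs reduces to the pathwise inequality \eqref{key} and the
identity in law \eqref{law}. The only moment estimate that must be uniform in
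$N$ concerns the uncontrolled noise. The first-order effect of the mean-field
error is common to the two costs being compared, which explains the bound
$O(1/N+\varepsilon_N^2)$. The argument relies on additive noise and a uniformly
positive control weight, and it does not address controlled diffusion
coefficients or common noise.

\begin{thebibliography}{99}

\bibitem{AFIJ2003}
H. Abou-Kandil, G. Freiling, V. Ionescu, and G. Jank, \emph{Matrix Riccati
equations in control and systems theory}, Birkh\"auser, Basel, 2003.

\bibitem{CH2021}
P. E. Caines and M. Huang, \emph{Graphon mean field games and their equations},
SIAM J. Control Optim. \textbf{59} (2021), 4373--4399.

\bibitem{CH2026}
T. Chen and M. Huang, \emph{Risk-sensitive linear-quadratic-Gaussian graphon
mean-field games}, arXiv:2604.23313, 2026.

\bibitem{CLX2023}
Y. Chen, T. Li, and Z. Xin, \emph{Risk-sensitive mean field games with major
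and minor players}, ESAIM Control Optim. Calc. Var. \textbf{29} (2023), Paper
No. 6.

\bibitem{D2013}
T. E. Duncan, \emph{Linear-exponential-quadratic Gaussian control}, IEEE Trans.
Automat. Control \textbf{58} (2013), 2910--2911.

\bibitem{DP2012}
T. E. Duncan and B. Pasik-Duncan, \emph{A direct method for solving stochastic
control problems}, Commun. Inf. Syst. \textbf{12} (2012), 1--14.

\bibitem{GCH2023}
S. Gao, P. E. Caines, and M. Huang, \emph{LQG graphon mean field games:
analysis via graphon invariant subspaces}, arXiv:2004.00679.

\bibitem{H1963}
W. Hoeffding, \emph{Probability inequalities for sums of bounded random
variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{HP1995}
Y. Hu and S. Peng, \emph{Solution of forward-backward stochastic differential
equations}, Probab. Theory Related Fields \textbf{103} (1995), 273--283.

\bibitem{HCM2007}
M. Huang, P. E. Caines, and R. P. Malham\'e, \emph{Large-population
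cost-coupled LQG problems with nonuniform agents: individual-mass behavior and
decentralized $\varepsilon$-Nash equilibria}, IEEE Trans. Automat. Control
\textbf{52} (2007), 1560--1571.

\bibitem{HMC2006}
M. Huang, R. P. Malham\'e, and P. E. Caines, \emph{Large population stochastic
dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty
equivalence principle}, Commun. Inf. Syst. \textbf{6} (2006), 221--252.

\bibitem{HY2021}
M. Huang and X. Yang, \emph{Linear quadratic mean field games: decentralized
$O(1/N)$-Nash equilibria}, arXiv:2107.09168, 2021.

\bibitem{J1973}
D. H. Jacobson, \emph{Optimal stochastic linear systems with exponential
performance criteria and their relation to deterministic differential games},
IEEE Trans. Automat. Control \textbf{18} (1973), 124--131.

\bibitem{KS1991}
I. Karatzas and S. E. Shreve, \emph{Brownian motion and stochastic calculus},
2nd ed., Springer, New York, 1991.

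\bibitem{LL2007}
J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. \textbf{2}
(2007), 229--260.

\bibitem{LFB2023}
H. Liu, D. Firoozi, and M. Breton, \emph{LQG risk-sensitive single-agent and
major-minor mean-field game systems: a variational framework},
arXiv:2305.15364, 2023.

\bibitem{L2026}
J. Liu, \emph{Nash bounds for entropy-regularized linear-quadratic games with
continuous types}, arXiv:2611.38871, 2026.

\bibitem{MB2019}
J. Moon and T. Ba\c{s}ar, \emph{Risk-sensitive mean field games via the
stochastic maximum principle}, Dyn. Games Appl. \textbf{9} (2019), 1100--1125.

\bibitem{PW1999}
S. Peng and Z. Wu, \emph{Fully coupled forward-backward stochastic differential
equations and applications to optimal control}, SIAM J. Control Optim.
\textbf{37} (1999), 825--843.

\bibitem{TZB2014}
H. Tembine, Q. Zhu, and T. Ba\c{s}ar, \emph{Risk-sensitive mean-field games},
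IEEE Trans. Automat. Control \textbf{59} (2014), 835--850.

\bibitem{WH}
Y. Wang and M. Huang, \emph{Risk-sensitive linear-quadratic mean-field games:
asymptotic solvability and decentralized $O(1/N)$-Nash equilibria}, J. Syst.
Sci. Complex.; cited here as described in \cite[Section 1]{CH2026}.

\end{thebibliography}

\end{document}
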